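# The exact threshold for spikes of a large volatility matrix under asynchronous and noisy trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intraday prices are noisy, and different stocks trade at different times. We determine how large an eigenvalue (spike) of the integrated covariance matrix must be for it to be estimable from such data. Suppose that $p$ driftless assets trade at independent Poisson times of known intensity $n$, with i.i.d. sub-Gaussian noise of known variance. The co-volatility is independent of the driving Brownian motion, and its squared singular values are at most one, apart from spikes of bounded total size. It is otherwise an arbitrary function of time. Let $m$ be the Gaussian Fisher information about the correlation of two independent assets, and let $p/m\to y\in(0,\infty)$. We show that all spikes above $1+\sqrt y$ can be estimated consistently. Under Gaussian noise, smaller spikes can be neither detected nor estimated uniformly over the model. Without noise, $m\sim\frac43(1-\log2)\,n$. For one factor with known volatilities, Gaussian noise and loadings of equal size, we also obtain the exact threshold for arbitrary observation times, under growth conditions only. It is set by the largest eigenvalue of the matrix of pairwise informations.

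## 1 Introduction

The large eigenvalues of the covariance matrix of asset returns measure the risks that diversification does not remove. Within a trading day, the log-prices $X_t=(X_t^1,\dots,X_t^p)^T$ are usually modelled as
$$dX_t=\Theta_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a standard Brownian motion and we have left out the drift. The object of interest is the *integrated covariance matrix*
$$\mathrm{ICV}=\int_0^1\Sigma_t\,dt,\qquad \Sigma_t=\Theta_t\Theta_t^T,$$
with eigenvalues $\alpha_1\ge\dots\ge\alpha_p$. Asset $j$ is seen only at its own trading times $t^j_1<t^j_2<\cdots$, and with microstructure noise:
$$Y^j_i=X^j_{t^j_i}+\varepsilon^j_i .$$

Shen, Yao and Li (2017) proposed a spiked model for the ICV. Building on Zheng and Li (2011) and Xia and Zheng (2018), they estimate the spikes from a pre-averaged realized covariance matrix. Their theory requires synchronous observations, a co-volatility of the form $\Theta_t=\gamma_t\Lambda$ with scalar $\gamma_t$, and $p=O(n^{1/3})$ for $n$ observations per asset. Their tick data are asynchronous, and are put on a common grid by carrying the last price forward. This leaves a basic question. Which spikes can be recovered, by any method, from the data as they are actually recorded?

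For $n$ i.i.d. Gaussian vectors the answer is classical. Over a unit bulk, a spike separates in the sample spectrum exactly when it exceeds $1+\sqrt{p/n}$ (Baik, Ben Arous and Péché, 2005; Baik and Silverstein, 2006; see Bai and Yao, 2012, for a general bulk). Below this value no test is consistent (Onatski, Moreira and Hallin, 2013; Perry et al., 2018). Transitions are also known for inhomogeneous noise (Mergny, Ko and Krzakala, 2024; Bandeira et al., 2024). There, as in our Theorem 2, a Perron eigenvalue sets the threshold. Bao et al. (2026) estimate spikes under heteroscedastic noise by random splitting.

For asynchronous prices, Hayashi and Yoshida (2005, 2008) and Bibinger et al. (2014) treat fixed dimension. In growing dimension, Wang and Zou (2010) obtain rates under sparsity, Kong, Liu and Wu (2025) complete the matrix of increments under a factor structure, and Chakrabarti and Sen (2022) study the limiting spectral distribution of the Hayashi–Yoshida matrix. We know of no earlier work that locates the information-theoretic threshold for spikes under asynchronous sampling.

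The contributions of this paper are as follows.

First, for Poisson trading with known intensity and noise variance, we find the exact minimax threshold (Theorem 1). It is the classical one, with $n$ replaced by the Fisher information $m$ about a single correlation. The bulk is unknown apart from an upper bound. All eigenvalues and eigenvectors of $\Sigma_t$ may move arbitrarily, provided that the volatility is exogenous and the spikes are bounded. The matching impossibility result is for Gaussian noise. Without noise, $m\sim0.409\,n$. With a fixed noise level, $m\asymp\sqrt n$.

Second, in a Gaussian one-factor model with known volatilities and loadings of equal size, we find the threshold for arbitrary trading times and noise levels, which may differ from asset to asset (Theorem 2).

Our estimator is a sum over cycles with distinct indices. Kong and Valiant (2017) used such sums to estimate spectral moments, and Hopkins and Steurer (2017) used them to reach sharp thresholds. The main new step is an inequality that bounds the error of the sum by that of a plug-in statistic under complex Gaussian noise. It is inspired by the Segal–Bargmann isometry (see Janson, 1997). The lower bounds use the conditioned second moment method, as in Perry et al. (2018).

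Section 2 gives the model, the main theorem and the estimator. Section 3 treats arbitrary observation times. Section 4 concludes. All proofs are in the appendices.

## 2 A spiked model for the ICV under asynchronous trading

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $M_+$ for the positive part of a symmetric matrix. Limits are taken as $p\to\infty$, and all parameters except $\kappa$ may depend on $p$. The data are the trading times and the returns $Y^j_{i+1}-Y^j_i$.

The first two assumptions concern the prices, and the next two the observations.

**A1.** The process $\Theta$ is measurable and independent of $W$, the trading times and the noise. We condition on it throughout.

**A2.** For all $t$, $\operatorname{tr}(\Sigma_t-I)_+\le\kappa$.

**B1.** The trading times are independent Poisson processes with known intensity $n$, independent of $W$.

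**B2.** The $\varepsilon^j_i$ are i.i.d. and independent of everything else, with mean zero and known variance $\tau^2\ge0$. If $\tau>0$, then $\mathbb E\exp\{(\varepsilon^j_i/\kappa\tau)^2\}\le2$.

Assumption A2 says that the bulk is at most one and that the spikes have bounded total excess. Any other known bound on the bulk is reduced to one by rescaling the prices.

The threshold is expressed through an operator attached to each asset. Let $J$ be an interval in which the asset trades at $t_1<\dots<t_N$, with return vector $r\in\mathbb R^{N-1}$. Define $\mathcal A:L^2(J)\to\mathbb R^{N-1}$ by $(\mathcal Ag)_i=\int_{t_i}^{t_{i+1}}g$, and let $D$ be the $(N-1)\times N$ differencing matrix. Put
$$\Omega=\mathcal A\mathcal A^*+\tau^2DD^T,\qquad \Xi=\Omega^{-1/2}\mathcal A,\qquad Q^J=\Xi^*\Xi,\qquad u^J=\mathcal A^*\Omega^{-1}r. \tag{1}$$
If $N\le1$, set $Q^J=0$ and $u^J=0$. The matrix $\Omega$ is the covariance of the returns under unit volatility, and $0\preceq Q^J\preceq I$. Without noise, $u^J$ is the slope of the linearly interpolated price.

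Write $Q_j$ for the operator of asset $j$ on $[0,1]$. The *effective sample size* is
$$m=\mathbb E\operatorname{tr}(Q_1Q_2). \tag{2}$$
For two assets with unit volatility and Gaussian noise, this is the Fisher information about their correlation at zero. Our last assumption is the following.

**B3.** $p/m\to y\in(0,\infty)$, and $\kappa\ge2+\sqrt y$.

**Theorem 1.** *Suppose that B1–B3 hold.*

*(a) There are estimators $\hat\alpha_k$ such that, uniformly over all co-volatilities satisfying A1–A2,*
$$\max_{1\le k\le p}\big|\hat\alpha_k-\max\{\alpha_k,\,1+\sqrt y\}\big|\to0\quad\text{in probability.}$$

*(b) Let the noise be Gaussian, and consider the constant matrices $\Sigma_t=I+\lambda ss^T/p$ with $s\in\{-1,1\}^p$, for which $\alpha_1=1+\lambda$. For $0<\lambda<\sqrt y$, no test of $\Sigma_t=I$ against this family has both error probabilities tending to zero. For $0\le\lambda'<\lambda''<\sqrt y$, no estimator of $\alpha_1$ is consistent uniformly over $s$ and $\lambda\in[\lambda',\lambda'']$.*

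Thus an unknown bulk and moving eigenvectors do not raise the threshold above that of the simplest constant model. The statement is minimax: a particular submodel, for instance one with a smaller bulk, may allow a lower threshold.

**Proposition 1.** *Let $m_0=n/\sqrt{1+n\tau^2}$. If $m_0\ge1$, then $m/m_0$ lies between two positive absolute constants. If $\tau=0$ and $n\to\infty$, then*
$$m/n\to\tfrac43(1-\log2)=0.4091\ldots$$

Without noise, a spike must therefore exceed the bulk by about $1.56\sqrt{p/n}$, against $\sqrt{p/n}$ on a common grid. For comparison, the Hayashi–Yoshida estimator of a zero covariance has variance asymptotic to $4/n$ here, while $1/m\approx2.44/n$.

We now construct the estimator. Cut $[0,1]$ into $q=\lceil\sqrt p\,\rceil$ equal blocks $J_1,\dots,J_q$. Let $u^a_j$ and $Q^a_j$ be the quantities (1) for asset $j$ in block $a$, and let $\tilde m=\mathbb E\operatorname{tr}Q_1^2\ge m$. Define $p\times p$ matrices $H_a$ by
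$$(H_a)_{jk}=\frac{\langle u^a_j,u^a_k\rangle}{m}\quad(j\ne k),\qquad (H_a)_{jj}=\frac1q+\frac{|u^a_j|^2-\operatorname{tr}Q^a_j}{\tilde m}. \tag{3}$$
Their sum is nearly unbiased for the ICV, but its eigenvalues are not. For a polynomial $f(z)=\sum_lf_lz^l$, we therefore estimate $\operatorname{tr}f(\mathrm{ICV})$ by
$$\hat T(f)=f_0\operatorname{tr}I+\sum_{l\ge1}f_l\sum_{a_1,\dots,a_l\ \text{distinct}}\operatorname{tr}(H_{a_1}\cdots H_{a_l}). \tag{4}$$

We choose $f$ so that this trace counts the eigenvalues above a level $x$. Let $\alpha_*=1+\sqrt y$, $0<\delta\le1$ and $x\ge\alpha_*+2\delta$. Let $\mathcal D_0=\{|z|\le x-\delta/3\}$, and let $\mathcal D_1$ be the closed disc with diameter $[x+\delta/3,\,x+\kappa+2]$. By Runge's theorem there is a real polynomial $h$, not depending on $p$, with $|h-\mathbf 1_{\mathcal D_1}|\le1/10$ on $\mathcal D_0\cup\mathcal D_1$. Set
$$f_x=\sum_{i=\ell+1}^{2\ell+1}\binom{2\ell+1}{i}h^i(1-h)^{2\ell+1-i},\qquad \ell=\lceil2(\kappa+1)\log p\rceil .$$
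On $\mathcal D_0$ we have $|f_x|\le4^\ell(0.1)^\ell(1.1)^\ell$. Replacing $h$ by $1-h$ replaces $f_x$ by $1-f_x$, so
$$|f_x-\mathbf 1_{\mathcal D_1}|\le0.44^\ell\le p^{-\kappa-1}\quad\text{on }\mathcal D_0\cup\mathcal D_1. \tag{5}$$
Finally, with $x_i=\alpha_*+2i\delta$ for $1\le i\le\kappa/(2\delta)$, define
$$\hat\alpha_k=\alpha_*+2\delta\,\#\{i:\hat T(f_{x_i})\ge k-\tfrac12\}. \tag{6}$$

Theorem 1(a) holds when $\delta\to0$ slowly enough. For fixed $\delta$, the error is $O(\delta)$ with probability tending to one. In that case, given $m$ and $\tilde m$, a randomized algorithm evaluates (4) to sufficient accuracy in polynomial time (Appendix B).

## 3 Arbitrary observation times

In practice, liquidity and noise differ across stocks and over the day. For a single factor, the exact threshold can be found without any model for the trading times. Let
$$dX^j_t=\beta_j\gamma_t\,dB_t+\sigma_j(t)\,dW^j_t,$$
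where $B,W^1,\dots,W^p$ are independent Brownian motions and the loadings $\beta_j$ are unknown.

**C1.** The functions $\gamma$ and $\sigma_j>0$ are known, nonrandom and square integrable, with $|\gamma_t|\le\kappa\sigma_j(t)$. The noise variables are independent of each other and of the prices, and are $N(0,\tau_j^2)$ with known $\tau_j\ge0$. The trading times are nonrandom.

Define $\Xi_j$, $Q_j$ and $u_j$ on $[0,1]$ as in (1), with two changes. Now $(\mathcal A_jg)_i=\int_{t^j_i}^{t^j_{i+1}}\gamma g$, and $\Omega_j$ is the covariance of the returns of asset $j$ when $\beta=0$. The matrix of pairwise informations is
$$G=\big(\operatorname{tr}Q_jQ_k\big)_{1\le j,k\le p}.$$

**C2.** There are at most $p^\kappa$ trades in all, $\max_j\operatorname{tr}Q_j\le\kappa p$, and $p/\|G\|^{1/2}\to\lambda_c\in(0,\infty)$.

**Theorem 2.** *Suppose that C1–C2 hold, and let $\theta(\beta)=\|(\beta_j\beta_kG_{jk})_{j,k}\|/\|G\|^{1/2}$.*

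*(a) There is a statistic $\hat\theta$ such that $\hat\theta-\max\{1,\theta(\beta)\}\to0$ in probability, uniformly over $\max_j|\beta_j|\le\kappa/\sqrt p$.*

*(b) Let $\beta_j=s_j\sqrt{\lambda/p}$, with unknown signs $s_j$ and fixed $\lambda\le\kappa^2$. If $\lambda>\lambda_c$, then $\hat\theta$ gives a consistent test of $\beta=0$, and $\lambda_c\hat\theta$ is consistent for $\lambda$. If $\lambda<\lambda_c$, no test is consistent uniformly in the signs. Nor is any estimator of $\lambda$ uniformly consistent on a nondegenerate subinterval of $[0,\lambda_c)$.*

To illustrate, take $\gamma=\sigma_j=1$ and no noise. Then
$$G_{jk}=\sum_{I,I'}\frac{|I\cap I'|^2}{|I|\,|I'|},$$
where $I$ and $I'$ run over the intervals between successive trades of assets $j$ and $k$. If $p/n\to c$, the thresholds are as follows.

| Observation times | Asymptotic value of $\lVert G\rVert/(pn)$ | $\lambda_c^2$ |
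|---|---|---|
| Common grid of mesh $1/n$ | $1$ | $c$ |
| Grids of mesh $1/n$, asset $j$ shifted by $j/(pn)$ | $2/3$ | $3c/2$ |
| Independent Poisson times of intensity $n$ | $\frac43(1-\log2)$ | $3c/\{4(1-\log2)\}$ |
| Half on the grid $\{i/n\}$, half on $\{i/(2n)\}$ | $(3+\sqrt5)/4$ | $(3-\sqrt5)\,c$ |

In the second row, $G_{jk}=n\{\phi^2+(1-\phi)^2\}+O(1)$ with $\phi=|j-k|/p$. The third row follows from Proposition 1 and Lemma 4(d) below. In the last row, $G$ has constant blocks $n,n,n,2n$. There, either reducing all assets to the coarse grid or discarding the illiquid half raises $\lambda_c^2$ from $0.76c$ to $c$.

## 4 Conclusions

Under Poisson trading and the assumptions of Section 2, one number computed from two assets determines which spikes of a $p\times p$ integrated covariance matrix can be estimated. In the one-factor model of Section 3, the matrix of such numbers plays the same role for arbitrary trading times.

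Several questions remain. We have excluded leverage effects and have not treated the critical value itself. We do not know the exact threshold when unequal liquidity is combined with an unknown bulk. The estimator is designed to attain the threshold, and we have not studied its finite-sample behaviour.

## Appendix A Lemmas

Constants $c,C>0$ do not depend on $p$. The *variance form* of a random real symmetric matrix $N$ is $M\mapsto\operatorname{Var}\operatorname{tr}(NM)$, on real symmetric $M$. The *circular Gaussian matrix* with form $\mathcal V$ is $Z=(N_1+\mathrm iN_2)/\sqrt2$, where $N_1,N_2$ are independent centred Gaussian matrices with that form.

The law of $Z$ is invariant under multiplication by unit complex numbers. Hence homogeneous polynomials in $Z$ of different degrees are orthogonal, and $\mathbb Eg(A+Z)=g(A)$ for every holomorphic polynomial $g$. It follows that $\mathbb E|g(A+Z)|^2$ increases with $\mathcal V$, since enlarging $\mathcal V$ adds an independent circular Gaussian matrix.

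We use the following bound of Tropp (2012, Theorems 1.2 and 1.3) for real symmetric $d\times d$ matrices:
$$\mathbb P(\|N\|>t)\le2d\,e^{-t^2/(8v)}. \tag{7}$$
It holds if $N$ is centred Gaussian with $\|\mathbb EN^2\|\le v$. It also holds if $N$ is a sum of independent centred matrices with norms at most $b_a$, where $\sum_ab_a^2\le v$.

**Lemma 1.** *Let $P_1,P_2,\dots$ be finitely many nonnegative definite matrices such that, for some numbers $c_i$,*
$$\|P_i\|\le c_i,\qquad\operatorname{tr}P_i\le C_0p\,c_i,\qquad\sum_ic_i^2\le C_0/p. \tag{8}$$
*Let $Z$ be circular Gaussian with form $2\sum_i\operatorname{tr}(P_iMP_iM)$. Let $R$ be complex symmetric with $\|R\|\le C_0$, and suppose that the matrix $\mathcal T_{ij}=\operatorname{tr}(P_iRP_jR^*)$ has $\|\mathcal T\|\le1$. Then, for large $p$,*
$$\mathbb E|\operatorname{tr}(ZR)^k|^2\le Ck,\qquad1\le k\le p^{1/5}.$$

*Proof.* We have $\mathbb EZ_{ab}Z_{cd}=0$ and
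$$\mathbb EZ_{ab}\bar Z_{cd}=\sum_i\{(P_i)_{ac}(P_i)_{bd}+(P_i)_{ad}(P_i)_{bc}\}.$$
Each of the $k$ copies of $Z$ has two index slots. The copies of $R$ form a perfect matching $\Pi$ of the $2k$ slots, which joins the copies of $Z$ into one ring.

By Wick's formula, we sum over bijections from the copies of $Z$ to those of $\bar Z$, with one of two orientations and a label $i$ for each pair. An oriented bijection turns the matching formed by the copies of $\bar R$ into a second matching $\Pi'$ of the same slots. Each $\Pi'$ arises at most $2k$ times, because a symmetry of the ring is determined by the image of one slot. For given labels, the term is a product over the cycles of $\Pi\cup\Pi'$ of traces
$$\operatorname{tr}(P_{i_1}RP_{i_2}\bar RP_{i_3}R\cdots\bar R),$$
in which each slot contributes the matrix $P_i$ of its copy.

An edge common to $\Pi$ and $\Pi'$ gives a factor $\mathcal T_{ij}$. The matrix $\mathcal T$ is symmetric, and $0\le\mathcal T_{ij}\le Cp\,c_ic_j$. Thus $\operatorname{tr}\mathcal T$ and $\operatorname{tr}\mathcal T^2$ are bounded. The matching $\Pi'=\Pi$ therefore contributes $\operatorname{tr}\mathcal T^k\le C$.

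Suppose instead that $u\ge2$ edges of $\Pi$ are not in $\Pi'$. They lie in at most $u/2$ cycles. The trace along each such cycle is at most $C_0p$ times a factor $C_0c_i$ for each of its slots. Deleting these $u$ edges cuts the ring into $u$ chains. Summing the labels along a chain with $r$ copies of $Z$ gives
$$\sum_{i,j}c_i(\mathcal T^{r-1})_{ij}c_j\le C_0/p.$$
So $\Pi'$ contributes at most $(C/\sqrt p)^u$ in absolute value. There are at most $\binom ku(2u)^u\le(2k^2)^u$ such matchings. The total is at most $2k\{C+\sum_{u\ge2}(Ck^2/\sqrt p)^u\}\le Ck$. ∎

**Lemma 2.** *Let $H_1,\dots,H_q$ be independent real symmetric matrices with means $A_a$, whose variance forms sum to at most $\mathcal V$. Let $0<\eta<1$. There are i.i.d. complex variables $\omega_a$, with mean one and $|\omega_a|\le2/\eta$, such that for every real polynomial $f$ and real number $N$,*
$$\mathbb E\{\hat T(f)-N\}^2\le\mathbb E\Big|\operatorname{tr}f\Big(\sum_a\omega_aA_a+\frac{Z}{1-\eta}\Big)-N\Big|^2 .$$
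*Here $Z$ is an independent circular Gaussian matrix with form $\mathcal V$.*

*Proof.* The statistic (4) is affine in each $H_a$. Its mean square error therefore depends only on the means and covariances of the $H_a$. It is unchanged if $H_a$ is replaced by $A_a+Z_a$, where the $Z_a$ are independent circular Gaussian matrices with the forms of the $H_a$.

Let $\zeta=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\zeta=1$ and $\mathbb E\zeta^j=0$ for $j\ge2$. Let $(\omega_a,\omega_a')$ be independent copies of a pair that equals $(\zeta/\eta,0)$ with probability $\eta$, and $(0,1/(1-\eta))$ otherwise. Then
$$\mathbb E\omega_a=\mathbb E\omega_a'=1,\qquad\mathbb E\omega_a^j=0\ \ (j\ge2),\qquad\omega_a\omega_a'=0.$$
Define
$$g(Z_1,\dots,Z_q)=\mathbb E_{\omega,\omega'}\operatorname{tr}f\Big(\sum_a\omega_aA_a+\sum_a\omega_a'Z_a\Big).$$
Expand $g$ into words in the $A_a$ and $Z_a$. A word in which each $Z_a$ occurs at most once survives the expectation exactly when all its indices are distinct, and its weight is then one. So the part of $g$ of degree at most one in each $Z_a$ is the statistic (4) evaluated at $A_a+Z_a$.

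Terms of different multidegrees are orthogonal. The mean square error is thus at most $\mathbb E|g-N|^2$. Now apply Jensen's inequality to $\mathbb E_{\omega,\omega'}$. Given $\omega'$, the form of $\sum_a\omega'_aZ_a$ is at most $\mathcal V/(1-\eta)^2$, and monotonicity in the form finishes the proof. ∎

These two lemmas give the result behind both upper bounds.

**Proposition 2.** *Fix $b\ge0$, $\rho>0$, $\kappa\ge1$, $C_0$ and a sequence $e_p\to0$. Let $H_1,\dots,H_q$ be independent real symmetric $d\times d$ matrices, with $q\ge\sqrt p$ and $d\le p^\kappa$. Assume the following.*

*(i) $\|\mathbb EH_a\|\le C_0/q$ and $\|\sum_a\mathbb EH_a-A\|\le e_p$, where $A\succeq0$ and $\operatorname{tr}(A-bI)_+\le\kappa$.*

*(ii) For all real symmetric $M$,*
$$\sum_a\operatorname{Var}\operatorname{tr}(H_aM)\le2\sum_i\operatorname{tr}(P_iMP_iM)+\sum_a\operatorname{Var}\operatorname{tr}(S_aM).$$
*Here the nonrandom $P_i\succeq0$ satisfy (8) and $\|(\operatorname{tr}P_iP_j)_{i,j}\|\le\rho^2+e_p$. The random symmetric $S_a$ satisfy $\sum_a\mathbb E\|S_a\|^2\le p^{-1/8}$.*

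*Define $\hat\alpha_k$ by (6) with $\alpha_*=b+\rho$, and let $\lambda_k(A)$ be the $k$th largest eigenvalue of $A$. For fixed $\delta$, with probability tending to one uniformly under these assumptions,*
$$\max_k\big|\hat\alpha_k-\max\{\lambda_k(A),\alpha_*\}\big|\le2\delta(1+\kappa/\rho).$$
*The error therefore tends to zero in probability if $\delta\to0$ slowly enough.*

*Proof.* Fix a grid point $x$ such that $A$ has no eigenvalue in $(x-\delta,x+\delta)$. Let $N$ be the number of eigenvalues above $x$, let $f=f_x$, and let $L=\deg f=O(\log p)$. We show that
$$\mathbb E\{\hat T(f)-N\}^2\le Cp^{-2}. \tag{9}$$

Choose $\eta$ with $\rho/(1-\eta)<\rho+\delta/4$. Let $Z$ and $Z'$ be independent circular Gaussian matrices with the two forms on the right of (ii), each matrix divided by $1-\eta$. Put $\tilde A=\sum_a\omega_a\mathbb EH_a+Z'$. By Lemma 2, it suffices to bound $\mathbb E|\operatorname{tr}f(\tilde A+Z)-N|^2$.

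Apply (7) to real and imaginary parts. For large $p$, the event $\|\tilde A-A\|>\delta/8$ has probability at most $e^{-cp^{1/8}}$. By (8), $\|\sum_i(P_i\operatorname{tr}P_i+P_i^2)\|\le C$. So (7) also bounds the $L^{4L}$ norm of $\|\tilde A+Z\|$ by $C\sqrt{\log p}$. By (5) and Cauchy's estimates, $\sum_l|f_l|\le C^L$. Hence
$$\mathbb E|\operatorname{tr}f(\tilde A+Z)-N|^4\le e^{C\log p\,\log\log p}.$$
By the Cauchy–Schwarz inequality, that event contributes $o(p^{-2})$.

Now fix $\tilde A$ with $\|\tilde A-A\|\le\delta/8$. Let $\mathcal C_0$ be the circle $|z|=x-\delta/2$, and let $\mathcal C_1$ be the circle with diameter $[x+\delta/2,\,x+\kappa+1]$. Both are at distance at least $\delta/2$ from the spectrum of $A$. By continuity, $\tilde A$ has $N$ eigenvalues inside $\mathcal C_1$ and the others inside $\mathcal C_0$. Therefore (5) and Cauchy's estimates give
$$|\operatorname{tr}f(\tilde A)-N|\le1/p,\qquad|f'|\le Cp^{-2}\ \text{ on }\mathcal C_0\cup\mathcal C_1. \tag{10}$$

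For $z$ on these circles, $R=(z-\tilde A)^{-1}$ is complex symmetric and $\|R\|\le3/\delta$. Let $A^>$ be the spectral part of $A$ above $b+\delta/8$. Its rank is at most $8\kappa/\delta$. Put $R_0=(z-\tilde A+A^>)^{-1}$. Then $R-R_0$ has bounded rank, and
$$\|R_0\|\le(|z|-b-\delta/4)^{-1}\le(\rho+\delta/4)^{-1}.$$

We check the condition of Lemma 1 for the matrices $P_i/(1-\eta)$. By the Cauchy–Schwarz inequality for the Frobenius product,
$$\big\|(\operatorname{tr}P_iR_0P_jR_0^*)_{i,j}\big\|\le(\rho^2+e_p)\|R_0\|^2 .$$
Replacing $R_0$ by $R$ changes the $(i,j)$ entry by at most $Cc_ic_j$, and hence the norm by at most $C/p$. By the choice of $\eta$, we get $\|\mathcal T\|\le1$ for large $p$.

For $k\ge1$, the part of $\operatorname{tr}f(\tilde A+Z)$ of degree $k$ in $Z$ is
$$\frac1{2\pi\mathrm i}\oint f(z)\operatorname{tr}\{R(ZR)^k\}\,dz=\frac1{2\pi\mathrm i\,k}\oint f'(z)\operatorname{tr}(ZR)^k\,dz,$$
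where the integrals run over $\mathcal C_0\cup\mathcal C_1$. It vanishes for $k>L$. By Lemma 1 and (10), its second moment is at most $Cp^{-4}/k$. Summing these orthogonal parts and using (10) again proves (9).

With probability tending to one, $\hat T(f_{x_i})$ is thus within $1/4$ of the true count at every such grid point. At most $\kappa/\rho$ eigenvalues of $A$ exceed $\alpha_*$, so at most $\kappa/\rho$ grid points are excluded. The error bound follows from (6), and the last assertion from a diagonal argument. ∎

The next lemma gives both lower bounds.

**Lemma 3.** *Let $\Xi_1,\dots,\Xi_p$ be linear maps on a Euclidean space, with $Q_j=\Xi_j^*\Xi_j$, $\|Q_j\|\le C_0$ and $\sum_j\operatorname{tr}Q_j^2\le C_0p^2$. Let $\xi$ be a standard Gaussian vector. Put $G_{jk}=\operatorname{tr}Q_jQ_k$ and $\Gamma_{jk}(\xi)=\langle Q_j\xi,Q_k\xi\rangle$.*

*(a) $\mathbb E\|\Gamma-G\|_F^2\le Cp^3$.*

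*(b) Let $\mathbb P_\lambda$ be the law of $(\sqrt{\lambda/p}\,s_j\Xi_j\xi+z_j)_{j\le p}$, where the $s_j$ are uniform signs, the $z_j$ are standard Gaussian vectors, and all are independent. If $\lambda\le C_0$ and $\lambda^2\|G\|\le(1-2\eta)p^2$ with $\eta>0$, then every event $E$ satisfies*
$$\mathbb P_\lambda(E)\le C/p+C\,\mathbb P_0(E)^{1/2}, \tag{11}$$
*where $C$ depends only on $C_0$ and $\eta$.*

*Proof.* We have $\mathbb E\Gamma=G$ and $\operatorname{Var}\Gamma_{jk}\le2\|Q_jQ_k\|_F^2\le2C_0^2\operatorname{tr}Q_j^2$, which gives (a). Also $\operatorname{Var}\operatorname{tr}\Gamma=2\|\sum_jQ_j^2\|_F^2\le Cp^3$. Hence, with probability at least $1-C/p$, the vector $\xi$ lies in
$$\mathcal X=\{\lambda^2\|\Gamma\|\le(1-\eta)p^2,\ \ \operatorname{tr}\Gamma\le(C_0+1)p^2\}.$$

Let $\mathcal L$ be the density with respect to $\mathbb P_0$ of the part of the mixture with $\xi\in\mathcal X$. With primes denoting independent copies,
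$$
\begin{aligned}
\mathbb E_0\mathcal L^2
&=\mathbb E\,\mathbf 1_{\xi,\xi'\in\mathcal X}\exp\Big\{\frac\lambda p\sum_js_js_j'\langle\xi,Q_j\xi'\rangle\Big\}\\
&\le\mathbb E\,\mathbf 1_{\xi'\in\mathcal X}\exp\Big\{\frac{\lambda^2}{2p^2}\sum_j\langle\xi,Q_j\xi'\rangle^2\Big\}\\
&=\mathbb E\,\mathbf 1_{\xi'\in\mathcal X}\det\Big(I-\frac{\lambda^2}{p^2}\Gamma(\xi')\Big)^{-1/2}
\le\exp\Big\{\frac{\lambda^2(C_0+1)}{2\eta}\Big\}.
\end{aligned}
$$
We used $\cosh t\le e^{t^2/2}$, then integrated over $\xi$, and finally used $-\log(1-t)\le t/\eta$ on $[0,1-\eta]$. The Cauchy–Schwarz inequality gives (11). ∎

We turn to Poisson sampling. The *diagonal* of a trace class operator $T$ on $L^2(J)$ is the function $w\in L^1(J)$ such that $\operatorname{tr}(Tg)=\int gw$ for all bounded multiplication operators $g$. Its $L^1$ norm is at most $\|T\|_1$. Let $\bar Q^J=\mathbb EQ^J$. Let $w^J$ and $\tilde w^J$ be the diagonals of $(\bar Q^J)^2$ and $\mathbb E(Q^J)^2$.

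**Lemma 4.** *Suppose that B1 holds.*

*(a) If $J$ is split into $k$ intervals $I_i$, then $Q^J-\bigoplus_iQ^{I_i}$ is nonnegative definite with trace at most $k-1$.*

*(b) If $J$ contains $N_J$ trades, then $\operatorname{tr}Q^J\le C(1+m_0|J|+m_0N_J/n)$.*

*(c) For each block, $\operatorname{tr}(\bar Q^{J_a})^2\le m/q$, $\int_{J_a}|w^{J_a}-m|\le10$ and $\int_{J_a}|\tilde w^{J_a}-\tilde m|\le10$.*

*(d) Under B3, $\mathbb E(\operatorname{tr}Q^a_j)^8\le C(m/q)^8$ and $\mathbb P(\max_j\operatorname{tr}Q_j\le Cm)\to1$. Moreover, the matrix $G=(\operatorname{tr}Q_jQ_k)$ satisfies $\|G\|/(pm)\to1$ in probability.*

*Proof of Lemma 4(a)–(c).* (a) One cut deletes at most one return. The returns on its two sides share no noise variable, so the remaining principal submatrix of $\Omega$ is block diagonal. By the Schur complement formula, the operator decreases by a nonnegative operator of rank at most one. This has norm at most one, because $Q^J\preceq I$. Repeat for each cut.

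(b) If $n\tau^2\le1$, use $\operatorname{tr}Q^J\le N_J$ and $n\le\sqrt2\,m_0$. Otherwise, split $J$ into $k=\lceil m_0|J|\rceil$ equal cells. In a cell $I$ we have $\mathcal Ag=DF$, where $F_i=\int_{t_1}^{t_i}g$. Since $\Omega\succeq\tau^2DD^T$ and $D^T(DD^T)^{-1}D$ is a projection, $\langle g,Q^Ig\rangle\le\tau^{-2}|F|^2$. Hence $\operatorname{tr}Q^I\le\tau^{-2}N_I|I|$. By (a), $\operatorname{tr}Q^J\le k+N_J/(\tau^2m_0)$. Finally, $1/(\tau^2m_0)\le2m_0/n$.

(c) We have $m=\operatorname{tr}(\bar Q^{[0,1]})^2$, and the blocks are translates of each other. So the first bound follows from (a).

For contractions, $\|T^2-T'^2\|_1\le2\|T-T'\|_1$. Thus each cut changes the diagonal $w=w^{[0,1]}$ by at most 2 in $L^1$. The functions $w^{[0,1-v]}$ and $w^{[v,1]}$ are translates, so
$$\int_0^{1-v}|w(t+v)-w(t)|\,dt\le4\qquad(0<v<1).$$
Since $\int w=m$, this gives $\int|w-m|\le\iint|w(t)-w(s)|\,ds\,dt\le8$. Hence $\sum_a\int_{J_a}|w^{J_a}-m|\le2q+8$, and the $q$ summands are equal. The same argument applies to $\tilde w$. ∎

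*Proof of Proposition 1.* By Lemma 4(b), $m\le\mathbb E\operatorname{tr}Q_1\le C(1+m_0)$.

For the lower bound, split $[0,1]$ into $k=\lfloor m_0\rfloor$ triples of cells of length $v=1/(3k)$. Then $nv\ge1/3$ and $\tau^2/n\le9v^2$. With probability at least $c$, both outer cells of a given triple contain at least $nv/2$ trades. On this event, write the difference of the average prices in those two cells as $a^Tr$. Let $g$ be the normalized indicator of the middle cell. Then
$$a^T\mathcal Ag=\sqrt v,\qquad a^T\Omega a\le3v+\frac{4\tau^2}{nv}\le39v.$$
So $\langle g,Q_1g\rangle\ge(a^T\mathcal Ag)^2/(a^T\Omega a)\ge1/39$. The $k$ functions $g$ are orthonormal, whence $m=\|\mathbb EQ_1\|_F^2\ge ck$.

Now let $\tau=0$. The kernel $Q_1(t,s)$ equals $1/|I|$ if $t$ and $s$ lie in the same interval $I$ between two trades, and zero otherwise. For $0<t<1$, the quantity $n^{-1}\mathbb EQ_1(t,t+v/n)$ converges to its stationary value, and is bounded by it. That value is
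$$\varphi(v)=\int_{|v|}^\infty\frac{l-|v|}{l}\,e^{-l}\,dl=\int_1^\infty x^{-2}e^{-|v|x}\,dx .$$
By dominated convergence,
$$\frac mn\to\int_{\mathbb R}\varphi^2=2\int_1^\infty\!\!\int_1^\infty\frac{dx\,dx'}{x^2x'^2(x+x')}=2\int_0^1\!\!\int_0^1\frac{ab}{a+b}\,da\,db=\frac43(1-\log2).\qquad∎$$

*Proof of Lemma 4(d).* Under B3, the bound $m\le C(1+m_0)$ forces $m_0\to\infty$. Thus $n\ge m_0\asymp m\asymp p$. The first two claims follow from (b) and the moments and tails of the Poisson law.

By (a), $G_{12}$ differs by at most $2q$ from $\sum_a\operatorname{tr}(Q_1^aQ_2^a)$. These summands are independent, with second moments at most $C(m/q)^2$. Hence
$$\mathbb E(G_{12}-m)^2\le C(m^2/q+q^2)=o(m^2).$$
Also $\mathbb EG_{11}^2\le Cm^2$. Therefore $\mathbb E\|G-m\mathbf 1\mathbf 1^T\|_F^2=o(p^2m^2)$. ∎

## Appendix B Proof of Theorem 1

*Proof of (a).* The matrices (3) are independent, since they use disjoint Brownian increments, trades and noise variables. We verify Proposition 2 with $A=\mathrm{ICV}$, $b=1$ and $\rho=\sqrt y$. By convexity and A2, $\operatorname{tr}(A-I)_+\le\kappa$.

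Fix a block $J=J_a$, and drop the index $a$ from $Q^a_j$, $u^a_j$ and $\bar Q^{J_a}$. Let $v_j=\Omega_j^{-1/2}r_j$ be the whitened returns, so that $u_j=\Xi_j^*v_j$. Put $\Xi=\bigoplus_j\Xi_j$ and $\Delta_t=(\Sigma_t-I)_+$. We regard $\Sigma$ and $\Delta$ as multiplication operators on $L^2(J;\mathbb R^p)$. Given the trading times, the stacked vector $v$ is centred with covariance
$$\mathcal K=I+\Xi(\Sigma-I)\Xi^*\preceq I+\mathcal E,\qquad\text{where }\ \mathcal E=\Xi\Delta\Xi^*,\quad0\preceq\mathcal E\preceq\kappa I. \tag{12}$$

*Means.* By (12), the conditional mean of $\langle u_j,u_k\rangle$ is $\operatorname{tr}(Q_j\Sigma_{jk}Q_k)$ for $j\ne k$. For $j=k$, it is $\operatorname{tr}Q_j+\operatorname{tr}\{Q_j(\Sigma_{jj}-1)Q_j\}$. Averaging over the trading times gives
$$\mathbb E(H_a)_{jk}=\int_J\Sigma_{jk}\frac{w^J}{m}\quad(j\ne k),\qquad\mathbb E(H_a)_{jj}=|J|+\int_J(\Sigma_{jj}-1)\frac{\tilde w^J}{\tilde m}.$$
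The diagonal and off-diagonal parts of $\Sigma_t$ both have norm at most $1+\kappa$. So Lemma 4(c) gives $\|\mathbb EH_a-\int_J\Sigma_t\,dt\|\le C/m$. This proves (i), because $q/m\to0$.

*Main part of the variance.* Let $H_a^\circ$ be the off-diagonal part of $H_a$ minus its conditional mean given the trading times. Let $M$ be symmetric with off-diagonal part $M^\circ$, and let $\mathcal M$ be the block matrix $(M^\circ_{jk}\Xi_j\Xi_k^*)_{j,k}$. Then $m\operatorname{tr}(H_a^\circ M)$ is the centred quadratic form $v^T\mathcal Mv$.

Each noise variable affects only one asset, and $\mathcal M$ has zero diagonal blocks. So fourth cumulants do not enter, and the conditional variance is $2\operatorname{tr}(\mathcal M\mathcal K\mathcal M\mathcal K)$. This expression increases with $\mathcal K\succeq0$. By (12), it is at most
$$2\operatorname{tr}\mathcal M^2+2(2+\kappa)\operatorname{tr}(\mathcal M\mathcal E\mathcal M).$$
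By Lemma 4(c), $\mathbb E\operatorname{tr}\mathcal M^2\le(m/q)\operatorname{tr}M^2$. Next,
$$\operatorname{tr}(\mathcal M\mathcal E\mathcal M)=\sum_l\sum_{j,k\ne l}M_{lj}M_{kl}\operatorname{tr}(Q_lQ_j\Delta_{jk}Q_k).$$
Here $Q_l$ is independent of $(Q_j,Q_k)$. The expectation is therefore $\operatorname{tr}(M^\circ F_aM^\circ)$, where
$$(F_a)_{jk}=\mathbb E\operatorname{tr}(\bar QQ_j\Delta_{jk}Q_k).$$
The matrix $F_a$ is symmetric and nonnegative definite, because $\Delta\succeq0$ and $\bar Q\succeq0$. The $Q_j$ are identically distributed and $\sum_j\Delta_{jj}(t)\le\kappa$, so
$$\operatorname{tr}F_a\le\kappa\,\mathbb E\operatorname{tr}(\bar QQ_1^2)\le\kappa m/q .$$
Writing $M^\circ=M-\operatorname{diag}M$, we also have $\operatorname{tr}(M^\circ F_aM^\circ)\le2\operatorname{tr}\{M(F_a+\operatorname{diag}F_a)M\}$.

Put $F=(2+\kappa)m^{-1}\sum_a(F_a+\operatorname{diag}F_a)$. Then $F\succeq0$, $\operatorname{tr}F\le C$, and
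$$\sum_a\operatorname{Var}\operatorname{tr}(H_a^\circ M)\le\frac2m\{\operatorname{tr}M^2+2\operatorname{tr}(MFM)\}\le\frac2m\operatorname{tr}\{(I+F)M(I+F)M\}. \tag{13}$$

*Remainder.* The matrix $(\operatorname{tr}Q_j\Sigma_{jk}Q_k)_{j,k}$ lies between $0$ and $(1+\kappa)\operatorname{diag}(\operatorname{tr}Q_j^2)$. Hence
$$\|H_a-H_a^\circ\|\le\frac1q+\frac Cm\max_j(\operatorname{tr}Q_j+|u_j|^2).$$
Given the times, each coordinate of $u_j$ in an orthonormal basis is sub-Gaussian on the scale of its standard deviation. Its variances sum to at most $(1+\kappa)\operatorname{tr}Q_j$. Minkowski's inequality and Lemma 4(d) then give $\mathbb E|u_j|^{16}\le C(m/q)^8$. Bounding the eighth power of the maximum by the sum of eighth powers, we obtain
$$\sum_a\mathbb E\|H_a-H_a^\circ\|^2\le Cp^{1/4}/q\le Cp^{-1/4}. \tag{14}$$

Now use $\operatorname{Var}(U+V)\le(1+t)\operatorname{Var}U+(1+t^{-1})\operatorname{Var}V$ with $t=p^{-1/16}$. By (13) and (14), condition (ii) holds for large $p$ with
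$$P_1=\sqrt{(1+t)/m}\,(I+F),\qquad S_a=\sqrt{1+t^{-1}}\,(H_a-H_a^\circ).$$
Indeed, (8) holds with $c_1=C/\sqrt p$, and $\operatorname{tr}P_1^2\to y$. All bounds are uniform under A1–A2, so Proposition 2 proves (a). ∎

*Proof of (b).* Give $s$ the uniform law. Given the trading times, the whitened returns on $[0,1]$ have the law $\mathbb P_\lambda$ of Lemma 3. Here $\xi$ is the projection of the factor's white noise onto the span of the ranges of the $\Xi_j^*$.

Fix $\lambda''<\sqrt y$. By Lemma 4(d), $\|G\|/p^2\to1/y$ in probability. With probability tending to one, the conditions of Lemma 3 thus hold for all $\lambda\le\lambda''$, with fixed $C_0$ and $\eta$. Averaging (11) over the times gives
$$\mathbb P_\lambda(E)\le o(1)+C\,\mathbb P_0(E)^{1/2},\qquad0\le\lambda\le\lambda''. \tag{15}$$
So a test whose size tends to zero has average power tending to zero.

Suppose that some estimator were uniformly consistent on $[\lambda',\lambda'']$. Take $k>C^2$ distinct values $\lambda_i$ in this interval. There would be disjoint events $E_i$ with $\mathbb P_{\lambda_i}(E_i)\to1$. By (15), $\liminf\mathbb P_0(E_i)\ge C^{-2}$ for each $i$, which is impossible. ∎

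*Computation for fixed $\delta$.* Let $\zeta_a$ be independent copies of the variable $\zeta$ in Lemma 2. Then
$$\hat T(f)=\mathbb E_\zeta\operatorname{tr}f\Big(\sum_a\zeta_aH_a\Big).$$
Let $U$ be the operator with rows $U_j=(u_j^a)_{a\le q}$, and condition on times with $\max_j\operatorname{tr}Q_j\le Cm$. For a unit vector $x$, (12) shows that the covariance of $\sum_jx_jU_j$ has bounded norm and trace at most $Cp$.

For a vector $X$ of independent standardized sub-Gaussian variables, Theorem 2.1 of Rudelson and Vershynin (2013) gives $\mathbb P(|TX|>\|T\|_F+t)\le2e^{-ct^2/\|T\|^2}$. Applying this on a $\frac12$-net of at most $5^p$ points, we find that $\|U\|^2\le Cp$ with probability tending to one.

By (3), we then have $\|\sum_a\zeta_aH_a\|\le C$ for all values of the $\zeta_a$. The integrand is thus at most $pC^L=p^{O(1)}$. Averaging polynomially many independent draws evaluates $\hat T(f)$ with error tending to zero in probability.

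## Appendix C Proof of Theorem 2

Identify the span of the ranges of the $\Xi_j^*$ with $\mathbb R^d$, where $d\le p^\kappa$. By C1, $\|Q_j\|\le\kappa^2$. The whitened returns are $\beta_j\Xi_j\xi+z_j$, with $\xi$ and the $z_j$ independent standard Gaussian vectors.

*Proof of (a).* Given $\xi$, the $u_j$ are independent $N(\mu_j,Q_j)$ vectors, where $\mu_j=\beta_jQ_j\xi$. By C2 and Gaussian concentration, $\max_j|\mu_j|\le C$ with probability tending to one. Fix such a $\xi$. We apply Proposition 2 with the assets in place of the time blocks, so that $q=p$, and with
$$H_j=\frac{u_ju_j^T-Q_j}{\|G\|^{1/2}},\qquad A=\sum_j\frac{\mu_j\mu_j^T}{\|G\|^{1/2}},\qquad P_j=\frac{Q_j+\mu_j\mu_j^T}{\|G\|^{1/2}}.$$

Since $\|G\|\asymp p^2$, we have $\|\mathbb EH_j\|\le C/p$ and $\operatorname{tr}A\le C$. So (i) holds with $b=0$ and a larger known $\kappa$. Next,
$$\operatorname{Var}(u_j^TMu_j)=2\operatorname{tr}(Q_jMQ_jM)+4\mu_j^TMQ_jM\mu_j\le2\|G\|\operatorname{tr}(P_jMP_jM).$$
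Condition (8) holds with $c_j=C/p$. Also $\|G\|\operatorname{tr}P_jP_k=G_{jk}+O(1)$ uniformly in $j$ and $k$, so $\|(\operatorname{tr}P_jP_k)_{j,k}\|=1+O(1/p)$. Thus (ii) holds with $\rho=1$ and $S_j=0$.

Let $\hat\theta$ be the resulting estimator $\hat\alpha_1$. Then $\hat\theta-\max\{1,\|A\|\}\to0$ in probability. The nonzero eigenvalues of $A$ are those of $(\beta_j\beta_k\Gamma_{jk})_{j,k}/\|G\|^{1/2}$. By Lemma 3(a),
$$\big|\|A\|-\theta(\beta)\big|\le Cp^{-2}\|\Gamma-G\|=O_P(p^{-1/2}).$$
This proves (a). ∎

*Proof of (b).* For these loadings, $\theta(\beta)=\lambda\|G\|^{1/2}/p\to\lambda/\lambda_c$, while $\theta(0)=0$. So (a) gives the claims for $\lambda>\lambda_c$.

For $\lambda\le\lambda''<\lambda_c$, Lemma 3(b) applies with fixed constants and gives (15). The two impossibility statements follow as in the proof of Theorem 1(b). ∎
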